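# Adversarial Diffusion Learning Beyond the Critical Attack Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work examines the classifier that adversarial diffusion learning produces when the attack radius is so large that the robust model is zero. For Gaussian data and $\ell_\infty$ attacks, we determine the steady-state weight of a nearly critical feature, up to constant factors, on every vertex-transitive network with self-weights bounded below. The better the network averages, the smaller this weight becomes. As a result, there are problems on which an isolated agent learns an asymptotically optimal classifier, while every large connected network with weights bounded below does no better than random guessing.

## 1. Introduction

Adversarial training protects a classifier by fitting it to worst-case perturbations of the data [1]. Cao, Rizk, Vlaski and Sayed [2] combined it with diffusion learning over a graph. They showed that, for strongly convex losses and step-size $\mu$, every agent approaches the robust model $w^\star$ with mean-square error $O(\mu)$. The extension to general $\ell_p$ attacks appears in [3].

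The experiments in [2] measure the classification error, which depends only on the *direction* of the iterates. Once the attack radius $\epsilon$ exceeds a critical value $\epsilon_c$, we have $w^\star=0$, and a mean-square bound says nothing about this direction. For balanced classes, $\epsilon_c$ is half the distance between the class means, which the designer need not know when choosing $\epsilon$. This leads to the question studied here: *what classifier does the network learn when the robust model is zero, and does cooperation improve it?*

Several earlier works bear on this question. For smooth strongly convex risks, $K$ cooperating agents reduce the mean-square error $K$-fold on every connected, doubly stochastic network, to first order in $\mu$ [4]. The analogue of $\epsilon_c$ for regression is computed in [5]. The closest work is by Hayes [6], who observed that a single learner can remain accurate on Gaussian data beyond the critical radius, and explained this through the noise-free recursion. Min, Chen and Karbasi [7] showed that, against a strong adversary, more samples can hurt the exact minimizer of the empirical risk. Neither [6] nor [7] determines a steady state or considers a graph.

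We show that for $\ell_2$ attacks the mean alignment of the classifier is the same on all networks, while for $\ell_\infty$ attacks cooperation is harmful. Suppose the mean of a feature falls short of the radius by $\eta$. An isolated agent gives this feature a weight of order $\mu/\eta$. The weight drops to $\mu\eta^{-1/3}$ on a long ring, to $\mu\log(1/\eta)$ on a large two-dimensional torus, and to $\mu\sqrt{\log(1/\eta)}$ on a large expander. Irrelevant features keep weights of order $\mu$, and can therefore take over the classifier. All these rates follow from one formula in the combination matrix.

The analysis views the weights that the agents assign to one feature as a random surface pressed against a wall. A related process without drift, Hammersley's harness above a wall, was studied on lattices in [8]. The three lattice rates above are known for equilibrium Gibbs interfaces in a weak field [9, 10]. Our recursion has no explicit Gibbs description and the graph need not be a lattice, so those results do not apply. We instead combine energy estimates with chaining in the manner of Dudley [11], and with the backward construction of Loynes [12].

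## 2. Problem Setting

Each of $K$ agents observes copies of a feature vector $h\in\mathbb R^M$ and a label $\gamma\in\{\pm1\}$, independently over time and space. Write $z=\gamma h$ and $m=\mathbb Ez$. Let $p\in\{2,\infty\}$ have dual exponent $q$. The agents minimize
$$J(w)=\mathbb E\max_{\|\delta\|_p\le\epsilon}f\big(\gamma(h+\delta)^{\sf T}w\big)+\frac\rho2\|w\|^2,\qquad\rho\ge0,\tag{1}$$
where $f$ is convex and nonincreasing. The example in [2] is $f(t)=\ln(1+e^{-t})$.

A worst-case perturbation is $\delta^\star=-\epsilon\gamma\,d(w)$, where $d(w)=w/\|w\|$ for $p=2$ and $d(w)=\operatorname{sign}(w)$ for $p=\infty$. We set $\operatorname{sign}(0)=1$, and for $p=2$ we let $d(0)$ be a fixed unit vector. The strategy of [2, 3], started from deterministic initial values, reads
$$z^\star_{k,n}=z_{k,n}-\epsilon\,d(w_{k,n-1}),\tag{2a}$$
$$\phi_{k,n}=(1-\mu\rho)w_{k,n-1}-\mu f'(w_{k,n-1}^{\sf T}z^\star_{k,n})\,z^\star_{k,n},\tag{2b}$$
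$$w_{k,n}=\sum_\ell a_{\ell k}\,\phi_{\ell,n}.\tag{2c}$$

Suppose $c_f=-f'(0)>0$. The derivative of $J$ at the origin in direction $w$ is $c_f(\epsilon\|w\|_q-m^{\sf T}w)$. Hence the origin minimizes $J$ exactly when
$$\epsilon\ge\epsilon_c\triangleq\|m\|_p .$$

As in [2], performance is the classification error averaged over the agents, under test perturbations of some size $\epsilon'\ge0$. Let $P_e(w;\epsilon')=\mathbb P(z^{\sf T}w\le\epsilon'\|w\|_q)$ and define
$$\mathcal E(\epsilon')\triangleq\lim_{\mu\to0}\limsup_{n\to\infty}\frac1K\sum_{k=1}^K\mathbb E\,P_e(w_{k,n};\epsilon').\tag{3}$$
Thus $\mathcal E(0)$ is the error on clean data.

## 3. Steady-State Analysis

We work under the following conditions.

**Assumption 1 (Symmetric combination matrix).** The matrix $A=[a_{\ell k}]$ is symmetric and stochastic, and $a_{kk}\ge a_0>0$ for all $k$.

The choice $A=I$ describes agents that do not cooperate. A network is *vertex-transitive* if any agent can be mapped to any other by a permutation that preserves $A$.

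**Assumption 2 (Convex loss).** The function $f$ is convex, nonincreasing and differentiable, $f'$ is bounded, and $f'(0)<0$.

**Assumption 3 (Gaussian data and large radius).** We have $z\sim\mathcal N(m,\sigma^2I_M)$ with $\sigma>0$, and $\epsilon>\epsilon_c$.

With $\Phi$ denoting the standard normal distribution function, it follows that
$$P_e(w;\epsilon')=\Phi\Big(-\frac{m^{\sf T}w-\epsilon'\|w\|_q}{\sigma\|w\|}\Big),\qquad w\ne0.\tag{4}$$
We first show that the loss, the regularizer and the step-size all disappear from the learned classifier. Both lemmas of this section are proved in Appendix A.

**Lemma 1 (Small step-size limit).** *The recursion*
$$v_{k,n}=\sum_\ell a_{\ell k}\big(v_{\ell,n-1}+z_{\ell,n}-\epsilon\,d(v_{\ell,n-1})\big)\tag{5}$$
*has a unique invariant law, all of whose moments are finite. Let $v=(v_1,\dots,v_K)$ have this law, and let $w_n=(w_{1,n},\dots,w_{K,n})$. If $F$ is bounded, measurable, and continuous wherever all $K$ of its arguments are nonzero, then*
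$$\lim_{\mu\to0}\limsup_{n\to\infty}\big|\mathbb EF\big(w_n/(c_f\mu)\big)-\mathbb EF(v)\big|=0.$$

In particular, the limit (3) exists and equals $K^{-1}\sum_k\mathbb EP_e(v_k;\epsilon')$. Taking expectations in (5) gives the balance relation
$$\frac1K\sum_k\mathbb E\,d(v_k)=\frac m\epsilon.\tag{6}$$

For $p=2$ and $m\neq0$, this says that the mean cosine between $v_k$ and $m$ is $\epsilon_c/\epsilon$ on every network. By (4) and the mean value theorem,
$$\Phi'\Big(\frac{\epsilon_c}\sigma\Big)\le\frac{\mathcal E(0)-\Phi(-\epsilon_c/\sigma)}{(\epsilon_c/\sigma)(1-\epsilon_c/\epsilon)}\le\Phi'(0).$$
For fixed $\epsilon_c/\sigma$, the excess error thus has the same order for every $K$, every graph and every dimension.

From now on, $p=\infty$. Recursion (5) then acts on each feature separately. By uniqueness, its invariant law is a product over the features. Fix a feature $i$, assume by symmetry that $m_i\ge0$, and set $\eta=\epsilon-m_i$. The vector $u_n\in\mathbb R^K$ of its weights at the $K$ agents satisfies
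$$u_n=A\big(u_{n-1}+b_{n-1}-\eta\mathbb 1+\xi_n\big),\qquad b_{k,n}=2\epsilon\,\mathbb I[u_{k,n}<0],\tag{7}$$
with independent $\xi_n\sim\mathcal N(0,\sigma^2I_K)$. We write $u_k$ for the steady-state weight at agent $k$, and $x^-=\max\{-x,0\}$. Unless stated otherwise, the constants $c,C>0$ and those implied by $\asymp$ depend only on $\epsilon$, $\sigma$ and $a_0$.

**Lemma 2 (Bounded negative part).** *It holds that $K^{-1}\sum_k\mathbb E(u_k^-)^2\le C$. If $m_i=0$, then $K^{-1}\sum_k\mathbb Eu_k^2\le C$. These constants do not depend on $a_0$.*

In (7), a weight drifts down at rate $\eta$ and is pushed up whenever it is negative. Only noise can carry it far from zero. The amount of noise that the network accumulates over $1/\alpha$ iterations is measured by
$$G(\alpha)\triangleq\max_k\sum_{s\ge1}(1-\alpha)^{2(s-1)}[A^{2s}]_{kk},\qquad0<\alpha\le1.\tag{8}$$
Each sum is an average of the numbers $\lambda^2/(1-(1-\alpha)^2\lambda^2)$ over the eigenvalues $\lambda$ of $A$. Hence $G$ is continuous and nonincreasing, $\alpha G(\alpha)$ is nondecreasing, and $a_0^2\le G(\alpha)\le1/\alpha$. For $\eta<\sigma a_0$ there is therefore a unique $\alpha_0\in(0,1)$ with
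$$\sigma\alpha_0\sqrt{G(\alpha_0)}=\eta,\qquad\text{and it satisfies}\qquad\frac{\eta^2}{\sigma^2}\le\alpha_0\le\frac\eta{\sigma a_0}.\tag{9}$$
Put $\alpha_j=\min\{1,\alpha_0e^{4^j-1}\}$, let $L$ be the first index with $\alpha_L=1$, and define
$$\Lambda_j\triangleq\sigma\sqrt{G(\alpha_j)},\qquad H\triangleq\sum_{j=0}^{L-1}2^j\Lambda_j .\tag{10}$$
Note that $\sigma a_0\le\Lambda_j\le\Lambda_0=\eta/\alpha_0\le H$. As $\eta\to0$, both $L$ and $H$ tend to infinity, uniformly over networks. Our main result identifies $H$ as the size of the weight.

**Theorem 1 (Steady-state weight of a feature).** *Let $0<\eta<\min\{\epsilon,\sigma a_0\}$.*

*(a) On every network, $K^{-1}\sum_k\mathbb E|u_k|\le CH$.*

*(b) For every $\beta>0$ there are $c_\beta,\eta_\beta>0$, depending only on $\beta,\epsilon,\sigma,a_0$, such that on every vertex-transitive network*
$$\mathbb P(u_k\ge c_\beta H)\ge1-\beta\qquad\text{whenever }\eta\le\eta_\beta .$$

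The two parts are proved in Appendices B and C. If $G$ decreases pointwise, then no $\alpha_j$ decreases, so $H$ can only decrease. Better averaging thus gives the feature less weight. The next theorem converts this into classification error.

**Theorem 2 (Classification threshold).** *Let $m=(\epsilon-\eta,0,\dots,0)$, and let $\eta\to0$, with $M$ and the network allowed to vary. Fix $\epsilon'\in(0,\epsilon)$.*

*(a) If $M/H^2\to\infty$, then $\mathcal E(0)\to1/2$. If $M/H\to\infty$, then $\mathcal E(\epsilon')\to1$.*

*(b) Suppose the networks are vertex-transitive. If $M/H^2\to0$, then $\mathcal E(0)\to\Phi(-\epsilon/\sigma)$. If $M/H\to0$, then $\mathcal E(\epsilon')\to\Phi(-(\epsilon-\epsilon')/\sigma)$. By (4), no linear classifier attains smaller limits.*

*Proof.* Choose an agent uniformly at random and write its vector as $(u,y)$ with $y\in\mathbb R^{M-1}$. Theorem 1(a) and Lemma 2 give
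$$|u|=O_P(H),\qquad\|y\|=O_P(\sqrt M),\qquad\|y\|_1=O_P(M).$$
Given the previous iterates, the entries of $y$ are independent Gaussian variables with variance at least $\sigma^2a_0^2$. Each exceeds $\sigma a_0/2$ in magnitude with conditional probability at least $1/2$. So, when $M\to\infty$, we have $\|y\|_1\ge cM$ and $\|y\|\ge c\sqrt M$ with probability tending to one. The argument of $\Phi$ in (4) then tends in probability to $0$ in the first case of (a), and to $+\infty$ in the second.

In (b), Theorem 1(b) shows that $u>0$ with probability tending to one. It also shows that $\|y\|/u\to0$ in the first case and $\|y\|_1/u\to0$ in the second, in probability. Substituting into (4) and using bounded convergence completes the proof. $\square$

The network therefore tolerates on the order of $H^2$ irrelevant features on clean data, and on the order of $H$ under attack.

## 4. Network Examples

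We now evaluate (10) on common topologies. The calculations are in Appendix D. On a torus of fixed dimension $D$, each agent gives weight $1/(2D+1)$ to itself and to each neighbor.

**Corollary 1 (Effect of the topology).** *For small $\eta$, and uniformly in $K$, the order of $H$ is as follows. In the last row, the constants also depend on $D$ or on the gap.*

| Network | Order of $H$ |
|---|---|
| No cooperation | $1/\eta$ |
| Ring | $1/(K\eta)+\eta^{-1/3}$ |
| Two-dimensional torus | $1/(K\eta)+\log(1/\eta)$ |
| Torus with $D\ge3$, or spectral gap bounded below | $1/(K\eta)+\sqrt{\log(1/\eta)}$ |

*Moreover, on every connected network whose nonzero weights are at least $a_0$,*
$$H\le C\big(1/(K\eta)+\eta^{-1/3}\big).\tag{11}$$

For instance, when $\log^2(1/\eta)\ll M\ll\eta^{-2/3}$, a ring of any length attains the optimal clean error, while sufficiently large two-dimensional tori and expanders have error tending to $1/2$. Bound (11) shows that no connected topology with weights bounded below improves on the order attained by the ring. Combining it with Theorem 2 gives the following statement.

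**Corollary 2 (Cooperation can destroy the classifier).** *In the setting of Theorem 2, let $\eta^{-2/3}\ll M\ll\eta^{-1}$. Without cooperation, both $\mathcal E(0)$ and $\mathcal E(\epsilon')$ tend to their optimal values. On every sequence of connected networks with nonzero weights at least $a_0$ and $K\eta\sqrt M\to\infty$,*
$$\mathcal E(0)\to\tfrac12\qquad\text{and}\qquad\mathcal E(\epsilon')\to1.$$

A fusion center, $A=\mathbb 1\mathbb 1^{\sf T}/K$, fails in the same way, although its weights are not bounded below. All agents then hold the same weight $u$. Squaring (7) and using (6) gives
$$2\,\mathbb E(\epsilon|u|-m_iu)=\sigma^2/K+\epsilon^2-m_i^2.$$
Hence $\mathbb E|u|\le\sigma^2/(2K\eta)+\epsilon$ for the informative feature, and $\mathbb E|u|\ge\epsilon/2$ for each of the others. Independence of the features, Lemma 2 and Chebyshev's inequality give $\|y\|_1\ge cM$ with probability tending to one. The proof of Theorem 2(a) then applies with $1+1/(K\eta)$ in place of $H$.

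## 5. Conclusion

Beyond the critical radius, the classifier learned by adversarial diffusion is determined by fluctuations of size $O(\mu)$. Under $\ell_\infty$ attacks, gradient noise is what gives a nearly robust feature a large weight, and the combination step removes this noise. We quantified the loss up to constant factors on vertex-transitive networks, and showed that it can reduce an optimal classifier to random guessing.

The results concern Gaussian data and the current iterates of the agents, with $\mu\to0$ taken first. They do not apply to time-averaged iterates. A matching lower bound on irregular graphs remains open.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** In this proof, constants may depend on all parameters except $\mu$. Stack the vectors $v_k=w_k/(c_f\mu)$ as the rows of a matrix $v$, and use the Frobenius norm. One step of (2) is
$$v^+=A\big((1-\mu\rho)v+g\big),\qquad g_k=\chi\big(c_f\mu\,v_k^{\sf T}z_k^\star\big)z_k^\star,\qquad\chi=-f'/c_f .$$
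The function $\chi$ is bounded, continuous and nonincreasing, with $\chi(0)=1$. Setting $\mu=0$ gives (5). Since $\chi(c_f\mu x)x\le x$ for all $x$, we have, for fixed $v$,
$$\mathbb E\langle v,g\rangle\le\sum_k\big(m^{\sf T}v_k-\epsilon\|v_k\|_q\big)\le-(\epsilon-\epsilon_c)\|v\|.$$

Let $\mu\rho\le1/2$ and $\zeta=\|(1-\mu\rho)v+g\|-\|(1-\mu\rho)v\|$. Then
$$\|v^+\|\le\|v\|+\zeta,\qquad|\zeta|\le\|g\|\le C(1+\|z\|),\qquad\zeta\le\frac{\langle v,g\rangle+\|g\|^2}{\|v\|}.$$
So $\zeta$ has uniformly Gaussian tails, and $\mathbb E\zeta\le-(\epsilon-\epsilon_c)/2$ for large $\|v\|$. For small $\theta>0$, the function $W(v)=e^{\theta\|v\|}$ therefore satisfies
$$\mathbb E[W(v^+)\mid v]\le\lambda W(v)+C,\qquad\lambda<1,\tag{12}$$
uniformly in $\mu$, including $\mu=0$.

For $\mu=0$, the transition laws are Gaussian with a common covariance, and their means lie in its range. On any bounded set of states, they therefore dominate a common nonzero measure. Harris' theorem [13] states that this property and (12) imply the existence of a unique invariant law, under which $W$ is integrable. It also gives $\lambda_1<1$ such that the $t$-step law from $v$ is within $C\lambda_1^tW(v)$ of the invariant law in total variation.

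Suppose the convergence claim fails. By (12), we can choose $\mu_i\to0$ and times $n_i\ge i$ along which the discrepancy stays bounded below, and such that $\mathbb EW\le C$ at all times from $n_i-i$ onward. Fix $t$. Along a subsequence, the iterates, attack directions and samples over the times $n_i-t,\dots,n_i$ converge jointly in law.

In the limit, each sample is independent of the past, and (5) holds with $d(v_k)$ replaced by some subgradient of $\|\cdot\|_q$ at $v_k$. After the first step every $v_k$ has a density, so this subgradient equals $d(v_k)$ almost surely. The remaining $t-1$ steps are thus steps of (5), started from a law with $\mathbb EW\le C$. Since $F$ is almost surely continuous at the final iterate, the limiting discrepancy is at most $C\lambda_1^{t-1}\sup|F|$. For large $t$ this is a contradiction. $\square$

**Proof of Lemma 2.** Let $F(x)=(x^-)^3$ and $\Delta_k=m_i+\xi_k-\epsilon\operatorname{sign}(u_k)$, with $\xi$ independent of $u$. Stationarity, convexity and double stochasticity give
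$$\sum_k\mathbb EF(u_k)\le\sum_k\mathbb EF(u_k+\Delta_k).$$
By Taylor's formula,
$$F(x+\Delta)\le F(x)-3(x^-)^2\Delta+3(x^-+|\Delta|)\Delta^2 .$$
On $\{u_k<0\}$, the conditional mean of $\Delta_k$ is $m_i+\epsilon\ge\epsilon$. Hence $\epsilon\sum_k\mathbb E(u_k^-)^2\le C\sum_k(1+\mathbb Eu_k^-)$, and the first claim follows from the Cauchy–Schwarz inequality. When $m_i=0$, the same argument applies to $-u$. $\square$

## Appendix B. Proof of Theorem 1(a)

Extend (7) to a stationary process indexed by $n\in\mathbb Z$. For a square-integrable $\mathbb R^K$-valued function $x$ of the trajectory, let $x_n$ denote its shift by $n$. In this appendix,
$$\langle x,y\rangle=K^{-1}\mathbb E\,x^{\sf T}y,$$
$\|\cdot\|$ is the associated norm, and scalars are identified with constant vectors.

Define $\mathcal Sx=Ax_{-1}$. Its adjoint is $\mathcal S^*x=Ax_1$. The two operators are commuting contractions, and both preserve positivity and constants. Recursion (7) becomes $u=\mathcal S(u+b-\eta)+A\xi$. Taking means and using the definition of $b$, we obtain
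$$\langle b,1\rangle=\eta,\qquad\|b\|^2=2\epsilon\eta,\qquad\langle u,b\rangle\le0.\tag{13}$$

For $0<\alpha\le1$, let
$$\mathcal R_\alpha=(I-(1-\alpha)\mathcal S)^{-1},\qquad\mathcal M_\alpha=\alpha\mathcal S\mathcal R_\alpha,\qquad Y_\alpha=\mathcal R_\alpha A\xi .$$
The operator $\mathcal M_\alpha$ is a convex combination of powers of $\mathcal S$. It is normal, so $\|\mathcal M_\alpha x\|=\|\mathcal M_\alpha^*x\|$. The recursion and the resolvent identity give
$$u=\mathcal M_\alpha u+\alpha^{-1}(\mathcal M_\alpha b-\eta)+Y_\alpha,\tag{14}$$
$$Y_{\alpha'}-Y_\alpha=(1-\alpha'/\alpha)\,\mathcal M_\alpha Y_{\alpha'},\qquad\alpha'\le\alpha.\tag{15}$$

Let $\mathcal T$ be the set of matrices that are real functions of $A$ and have spectral norm at most one. For $T\in\mathcal T$, each entry of $TY_\alpha$ is a centered Gaussian variable with variance at most $\sigma^2G(\alpha)$. The main task is to bound the finite quantity
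$$X\triangleq\eta^{-1}\max_{0\le j\le L}\ \sup_{T\in\mathcal T}|\langle b,TY_{\alpha_j}\rangle|,$$
which measures how strongly the pushes $b$ correlate with the accumulated noise.

**Step 1: local averages of the pushes.** The vector $V=\alpha^{-1}\mathcal M_\alpha b$ is nonnegative and satisfies $V=\mathcal S((1-\alpha)V+b)$. Taking squared norms gives
$$\alpha\|V\|^2\le2\langle V,b\rangle+2\epsilon\eta .$$
On the other hand, (14) and (13) give
$$\langle V,b\rangle=\langle u,b\rangle-\langle u,\mathcal M_\alpha^*b\rangle+\frac{\eta^2}\alpha-\langle Y_\alpha,b\rangle\le\|u^-\|\,\|\mathcal M_\alpha^*b\|+\frac{\eta^2}\alpha+|\langle b,Y_\alpha\rangle| .$$
Take $\alpha=\alpha_j$ and set $r_j=\|\mathcal M_{\alpha_j}^*b\|/\eta=\alpha_j\|V\|/\eta$. Then $r_j\ge1$, because $\mathcal M^*_{\alpha_j}b$ has mean $\eta$. By Lemma 2, the last two displays imply
$$r_j^2\le2+\frac{2\alpha_j}\eta\,(Cr_j+X+\epsilon).$$
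Divide by $r_j$, and use $\alpha_j/\eta\le e^{4^j}/\Lambda_0$ and $\Lambda_0\ge\sigma a_0$. This yields
$$r_j\le Ce^{4^j}(1+X/\Lambda_0).\tag{16}$$

**Step 2: chaining.** Let $g\ge0$ have mean one, and suppose $\mathbb Ee^{tZ}\le e^{t^2s^2/2}$ for all real $t$. Two applications of Jensen's inequality give
$$t\,\mathbb E[gZ]\le\mathbb E[g\log g]+\log\mathbb Ee^{tZ}\le\log\mathbb Eg^2+t^2s^2/2.$$
Optimizing over $t$, we get
$$|\mathbb E[gZ]|\le s\sqrt{2\log\mathbb Eg^2}.\tag{17}$$
We use this inequality with the expectation including a uniformly random agent. By (15), for $0\le i\le L$,
$$\langle b,TY_{\alpha_i}\rangle=\langle b,TY_{\alpha_L}\rangle+\sum_{j=i}^{L-1}\Big(1-\frac{\alpha_j}{\alpha_{j+1}}\Big)\big\langle\mathcal M^*_{\alpha_{j+1}}b,\,TY_{\alpha_j}\big\rangle .$$
Applying (17) with $g=b/\eta$ and with $g=\mathcal M^*_{\alpha_{j+1}}b/\eta$ gives
$$X\le\Lambda_L\sqrt{2\log(2\epsilon/\eta)}+2\sum_{j=0}^{L-1}\Lambda_j\sqrt{\log r_{j+1}} .$$
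Since $\eta=\alpha_0\Lambda_0\ge\sigma a_0e^{1-4^L}$, the first term is at most $C2^L\Lambda_{L-1}\le CH$. For the sum, (16) and (10) give
$$\sqrt{\log r_{j+1}}\le C2^j+\sqrt{X/\Lambda_0},\qquad\Lambda_j\le\min\{\Lambda_0,2^{-j}H\}\le2^{-j/2}\sqrt{\Lambda_0H}.$$
Therefore $X\le CH+C\sqrt{HX}$, which implies
$$X\le CH.\tag{18}$$

**Step 3: energy balance.** Let $\alpha=\alpha_0$, $Y=Y_\alpha$, $U=u-Y$ and $\Delta=b-\eta+\alpha Y$. Then $U=\mathcal S(U+\Delta)$, so $0\le\langle U,\Delta\rangle+\frac12\|\Delta\|^2$. Expanding and using (13), we find
$$\eta\langle u,1\rangle\le-\langle b,Y\rangle+\alpha\langle U,Y\rangle+\tfrac12\|\Delta\|^2.\tag{19}$$

The conditional mean of $Y$ given the past up to time $-s$ is $(1-\alpha)^s\mathcal S^sY$. Hence, for any $x$ determined by the past up to time $0$,
$$\langle\mathcal S^sx,Y\rangle=(1-\alpha)^s\langle x,A^{2s}Y\rangle.$$
Apply this to $U=\mathcal S^tU+\sum_{s=1}^t\mathcal S^s\Delta$ and let $t\to\infty$. We obtain
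$$\alpha\langle U,Y\rangle=\langle\Delta,BY\rangle=\langle b,BY\rangle+\alpha\langle Y,BY\rangle,\qquad B=\alpha\sum_{s\ge1}(1-\alpha)^sA^{2s}.$$
Here $0\preceq B\preceq I$, so $I-B\in\mathcal T$. Moreover, $\|Y\|\le\Lambda_0=\eta/\alpha$, which gives $\alpha\langle Y,BY\rangle\le\eta\Lambda_0$ and $\frac12\|\Delta\|^2\le2\epsilon\eta+\eta^2$. Substituting into (19) and using (18),
$$\langle u,1\rangle\le X+\Lambda_0+2\epsilon+\eta\le CH .$$
Since $|u_k|=u_k+2u_k^-$, Lemma 2 completes the proof. $\square$

## Appendix C. Proof of Theorem 1(b)

By transitivity and uniqueness of the invariant law, all agents have the same marginal law. Thus $\mathbb Eb_k=\eta$, $\mathbb P(u_k<0)=\eta/(2\epsilon)$ and $\mathbb Eu_k^-\le C$ for every $k$. Fix $k$, and define for the stationary process
$$x_t=[A^tu_{-t}]_k,\qquad S_t=\sum_{s=1}^t[A^s\xi_{1-s}]_k,\qquad R_t=\sum_{s=1}^t[A^sb_{-s}]_k .$$
Iterating (7) gives
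$$u_{k,0}=x_t+S_t+R_t-\eta t,\qquad t\ge0.\tag{20}$$
Here $R_t\ge0$ and $\mathbb ER_t=\eta t$. The variable $x_t$ is independent of $(S_1,\dots,S_t)$ and satisfies $\mathbb Ex_t^-\le C$. The increments of $S$ are independent Gaussian variables, and their variances $\sigma^2[A^{2s}]_{kk}\le\sigma^2$ are nonincreasing in $s$.

Let $t_j=\lfloor1/\alpha_j\rfloor$ for $j<L$, let $t_L=0$, and let $s_j$ be the standard deviation of $S_{t_j}$. Splitting (8) into blocks of length $t_j$ shows that $s_j\asymp\Lambda_j$ for $j<L$.

Suppose the claim fails. Then there is a sequence of networks, with $\eta\to0$, along which $\mathbb P(u_k<o(1)H)>\beta$. Along a subsequence, either $H/\Lambda_0\to\infty$ or $H/\Lambda_0$ is bounded. We reach a contradiction in each case.

**Case 1: $H/\Lambda_0\to\infty$.** Define levels $q_j$ and probabilities $p_j$ by
$$q_L=0,\qquad q_j=q_{j+1}+2^{j-1}(s_j-s_{j+1})-\Lambda_0e^{-4^j/2},\qquad p_j=\mathbb P(x_{t_j}<q_j).$$
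Let $3\le j<L$. Comparing (20) at times $t_j$ and $t_{j+1}$ gives
$$x_{t_{j+1}}\le x_{t_j}+(S_{t_j}-S_{t_{j+1}})+R_{t_j}.$$
The middle term is independent of $x_{t_j}$ and has standard deviation at least $s_j-s_{j+1}$. It is therefore at most $-2^{j-1}(s_j-s_{j+1})$ with probability at least $\Phi(-2^{j-1})\ge e^{-4^j/4}$. Since $\eta t_j\le\Lambda_0e^{1-4^j}$, Markov's inequality gives $\mathbb P(R_{t_j}>\Lambda_0e^{-4^j/2})\le e^{1-4^j/2}$. Consequently,
$$p_j\,e^{-4^j/4}\le p_{j+1}+e^{1-4^j/2}.\tag{21}$$

From $\alpha_{L-1}<1$ and (9), we have $\eta\le\sigma\sqrt e\,e^{-4^L/8}$. Hence $p_L=\eta/(2\epsilon)\le C_1e^{-4^L/8}$ for a constant $C_1\ge1$. Downward induction in (21) now gives
$$p_j\le(C_1+e)e^{-4^j/4}\le C_1e^{-4^j/8},\qquad3\le j<L.$$
Summation by parts, with $s_L=0$, gives
$$q_j\ge\sum_{i=j}^{L-1}2^{i-2}s_i-\Lambda_0\ge cH-C2^j\Lambda_0 .$$
Fix $j\ge3$. By (20), $u_{k,0}\ge x_{t_j}+S_{t_j}-\Lambda_0$, and $S_{t_j}=O_P(\Lambda_0)=o_P(H)$. Therefore
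$$\limsup\mathbb P(u_k<cH/2)\le C_1e^{-4^j/8}.$$
For large $j$, the right side is smaller than $\beta$, a contradiction.

**Case 2: $H/\Lambda_0$ is bounded.** Then $\Lambda_0\to\infty$. Fix $\theta\in(0,1)$ and let $\bar t=\lfloor\theta/\alpha_0\rfloor$, so that $\eta\bar t\le\theta\Lambda_0$. The variance of $S_t$ is concave in $t$, so for small $\eta$,
$$c\theta\Lambda_0^2\le\operatorname{Var}S_{\bar t}\le C\Lambda_0^2 .$$
The sequence $S_t/\Lambda_0$ has the law of a Brownian motion sampled on a grid whose mesh is at most $\sigma^2/\Lambda_0^2\to0$. Let $\tau$ be the first $t$ with $S_t\ge3\theta\Lambda_0$. Continuity of Brownian paths and the reflection principle give $\limsup\mathbb P(\tau>\bar t)\le C\sqrt\theta$.

The event $\{\tau=t\}$ is independent of $x_t$. Hence
$$\mathbb P(\tau\le\bar t,\ x_\tau<-\theta\Lambda_0)=\sum_{t\le\bar t}\mathbb P(\tau=t)\,\mathbb P(x_t<-\theta\Lambda_0)\le\frac C{\theta\Lambda_0}\to0 .$$
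Outside these two events, (20) at time $\tau$ gives $u_{k,0}\ge\theta\Lambda_0$. So $\limsup\mathbb P(u_k<\theta\Lambda_0)\le C\sqrt\theta$, which is smaller than $\beta$ for small $\theta$. Since $H/\Lambda_0$ is bounded, this is again a contradiction. $\square$

## Appendix D. Proof of Corollary 1

For $A=I$, we have $G(\alpha)\asymp1/\alpha$, so $\Lambda_0\asymp1/\eta$. The sum (10) has the order of its first term.

On a torus, the eigenvalues are $(1+2\sum_{i=1}^D\cos\omega_i)/(2D+1)$, where $\omega$ ranges over the discrete frequencies. Averaging their powers gives the standard estimate $[A^{2s}]_{kk}\asymp K^{-1}+s^{-D/2}$. Hence
$$G(\alpha)\asymp\frac1{K\alpha}+\begin{cases}\alpha^{-1/2},&D=1,\\ \log(e/\alpha),&D=2,\\ 1,&D\ge3.\end{cases}$$
If the spectral gap is bounded below, then $[A^{2s}]_{kk}-K^{-1}$ is nonnegative and decays geometrically, because all eigenvalues are at least $2a_0-1$. The last estimate therefore holds in this case too.

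By (9), $\Lambda_0^2=\sigma^2G(\eta/\Lambda_0)$ and $4^L\asymp\log(1/\alpha_0)\asymp\log(1/\eta)$. In the three cases, $\Lambda_0$ thus has the order of $1/(K\eta)$ plus $\eta^{-1/3}$, $\sqrt{\log(1/\eta)}$ and $1$, respectively.

In (10), the terms of $G$ that are negative powers of $\alpha$ contribute $O(\Lambda_0)$. A constant term contributes order $2^L$. The logarithmic term contributes order $4^L$, with the lower bound coming from $j=L-2$. Together with $H\ge\Lambda_0$, this gives the table.

It remains to prove (11). For $\alpha\le1/2$, put $Q=I-(1-\alpha)^2A^2$. Since $[A^2]_{\ell k}\ge a_0^2$ on every edge,
$$x^{\sf T}Qx\ge\alpha\|x\|^2+\frac{a_0^2}4\sum_{\text{edges }\{i,\ell\}}(x_i-x_\ell)^2 .$$
Choose a connected set of $N=\min\{K,\lceil\alpha^{-1/2}\rceil\}$ agents containing $k$. One of them satisfies $x_\ell^2\le\|x\|^2/N$, and it is joined to $k$ by a path with fewer than $N$ edges. Therefore
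$$x_k^2\le\frac2N\|x\|^2+2N\sum_{\text{edges }\{i,\ell\}}(x_i-x_\ell)^2\le C\Big(\frac1{N\alpha}+N\Big)x^{\sf T}Qx .$$
Since $[A^2Q^{-1}]_{kk}\le[Q^{-1}]_{kk}=\max_{x\ne0}x_k^2/x^{\sf T}Qx$, we conclude that
$$G(\alpha)\le C\big(1/(K\alpha)+\alpha^{-1/2}\big).$$
This bound also holds for $\alpha>1/2$, where $G\le2$.

Let $\bar\Lambda=1/(K\eta)+\eta^{-1/3}$. The equation for $\Lambda_0$ gives $\Lambda_0\le C\bar\Lambda$. Hence $\alpha_j\ge c\,\eta e^{4^j}/\bar\Lambda$ for $j<L$, and the bound on $G$ gives $\Lambda_j\le Ce^{-4^j/4}\bar\Lambda$. Summing in (10) proves (11). $\square$
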